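\documentclass[final]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mathC}{\mathbb{C}}
\newcommand{\mathR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spec}{{\rm spec}}
\newcommand{\osc}{{\rm osc}}

\begin{document}

\title{Local $2$-norm error bounds for Lanczos approximations to arbitrary matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for a hermitian matrix $A$ and in exact arithmetic, the 2-norm of the error of the Lanczos approximation to $f(A)b$ is controlled by the local behavior of $f$ on the mesh of Ritz values. Divide the Ritz values into consecutive blocks of at least $k$ elements. Cover the real line by overlapping windows, each spanning two adjacent blocks, together with two unbounded end windows. On each window approximate $f$ uniformly by a separate polynomial of degree less than $k$. The Lanczos error is then at most $10\|b\|$ times the $\ell^2$-norm of these local errors, weighted by the Gauss weights of the windows. The constant is the same for all $A$, $b$, $k$ and all iteration numbers, and $f$ is arbitrary. For $k=1$ this is a 2-norm counterpart of the Chebyshev--Markov--Stieltjes bound for Gauss quadrature. For left-continuous $f$ of locally bounded variation we obtain a second local bound, which uses no information on the spectrum. If only the Lanczos data are known about $A$, no method can improve on either bound by more than an absolute factor in the following cases: for the first bound, in the worst case over functions with prescribed local errors, provided neighboring errors are comparable or the blocks are singletons; for the second, on step functions with jumps at the nodes of a Gauss or Gauss-Radau rule.
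\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $A\in\mathC^{n\times n}$ be hermitian and let $b\in\mathC^n$ be normalized to $\|b\|=1$, where $\|\cdot\|$ is the 2-norm. We are concerned with the error of the Lanczos approximation $x_m$ to $f(A)b$ when $f$ has no special structure. It helps to look first at a simpler quantity, the number $b^Hf(A)b$.

After $m$ steps, the Lanczos process provides a Gauss rule for this number \cite{GM}. Its nodes are the Ritz values $\theta_1<\dots<\theta_m$, and its weights $\omega_1,\dots,\omega_m$ are positive with sum one. Put $\theta_0=-\infty$, $\theta_{m+1}=+\infty$ and $\omega_0=\omega_{m+1}=0$. For real $f$, let $\osc_l(f)$ be the difference between the supremum and the infimum of $f$ on $[\theta_l,\theta_{l+1}]\cap\mathR$. The Chebyshev--Markov--Stieltjes inequalities imply
\begin{equation}\label{scalar:eq}
\Big|b^Hf(A)b-\sum_{j=1}^m\omega_jf(\theta_j)\Big|\le\sum_{l=0}^m(\omega_l+\omega_{l+1})\,\osc_l(f).
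\end{equation}
This bound requires neither definiteness of $A$ nor smoothness of $f$. It is also {\em local}: an irregularity of $f$ is charged only with the weights of the Ritz values next to it.

There is no obvious reason why the vector $f(A)b$ should obey a similar bound. We have $x_m=q(A)b$, where $q$ interpolates $f$ at all Ritz values. A change of $f$ in one place therefore affects $q$ everywhere, and the Ritz values can be spaced in any manner whatsoever. The standard result for general $f$ is indeed global,
\begin{equation}\label{classical:eq}
\|f(A)b-x_m\|\le2\min_{\deg p<m}\ \sup_{t\in[\lambda_{\min},\lambda_{\max}]}|f(t)-p(t)|,
\end{equation}
where $\lambda_{\min},\lambda_{\max}$ are the extremal eigenvalues of $A$; see \cite{CGMM,DK,Saad}. Its proof goes back to Erd\H{o}s and Tur\'an \cite{ET}. Finer bounds rely on properties of $f$. Frommer, Kahl, Lippert and Rittich \cite{FKLR}, whose work is our starting point, showed how Gauss and Gauss-Radau rules give lower and upper bounds for the 2-norm of the error. They need a positive definite matrix, a rational function with sign conditions on its poles and coefficients, some further Lanczos steps and, for the upper bound, a lower bound on $\lambda_{\min}$.

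In this paper we prove that the Gauss rule controls the 2-norm of the error for every function and every hermitian matrix. The simplest form of the result reads, for real $f$,
\begin{equation}\label{vector:eq}
\|f(A)b-x_m\|\le5\,\Big(\sum_{l=0}^m(\omega_l+\omega_{l+1})\,\osc_l(f)^2\Big)^{1/2}.
\end{equation}
Our main result, Theorem~\ref{main:thm}, replaces the oscillations by errors of polynomial approximation on windows of consecutive Ritz values. The local degrees may grow in proportion to the number of Ritz values in the overlaps of the windows, and the constant remains absolute. In this sense the one polynomial chosen by the Lanczos method does as well as piecewise polynomials adapted to the Ritz values. The finest choice of windows gives \eqref{vector:eq}, and the coarsest gives \eqref{classical:eq} up to the constant. Theorem~\ref{variation:thm} is a companion bound in terms of the variation of $f$, which also profits from converged Ritz values.

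Both theorems rest on an almost orthogonality property of the interpolation errors of step functions, which we prove in section~\ref{steps:sec} without any assumption on the spacing of the Ritz values. Exact arithmetic is assumed throughout.

\section{Lanczos approximations and quadrature rules}\label{lanczos:sec}
We collect some standard facts, cf.\ \cite{GM}. Performing $m$ Lanczos steps with $v_1=b$ gives the relation
\begin{equation}\label{lanczos:eq}
AV_m=V_mT_m+\beta_mv_{m+1}e_m^H,
\end{equation}
where $V_{m+1}=[V_m\,|\,v_{m+1}]$ has orthonormal columns and $T_m$ is real symmetric tridiagonal with positive off-diagonal entries. The Lanczos approximation is
\[
x_m=V_mf(T_m)e_1 .
\]
It is exact if $\beta_m=0$, so we assume $\beta_m>0$. Its error depends linearly on the values of $f$ on the finite set
\[
\Lambda=\spec(A)\cup\spec(T_m).
\]

Let $\mu$ be the spectral measure of $A$ with respect to $b$, and let $\mu_m=\sum_j\omega_j\delta_{\theta_j}$ be that of $T_m$ with respect to $e_1$. The corresponding $L^2$-norms are $\|h\|_\mu=\|h(A)b\|$ and $\|h\|_{\mu_m}=\|h(T_m)e_1\|$.

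\begin{lemma}\label{basic:lem}
\begin{itemize}
\item[(i)] For every polynomial $p$ of degree less than $m$,
\[
\|f(A)b-x_m\|\le\|f-p\|_\mu+\|f-p\|_{\mu_m}.
\]
\item[(ii)] For every polynomial $h$ of degree at most $m$ we have $\|h\|_{\mu_m}\le\|h\|_\mu$, with equality if $\deg h<m$.
\item[(iii)] For $0\le j\le l\le m+1$ we have $\mu([\theta_j,\theta_l])\le\mu_m([\theta_j,\theta_l])$.
\end{itemize}
\end{lemma}
\begin{proof}
Induction with \eqref{lanczos:eq} gives $p(A)b=V_mp(T_m)e_1$ for $\deg p<m$, and $V_m^Hh(A)b=h(T_m)e_1$ for $\deg h\le m$. This yields (i) and (ii). Part (iii) follows by subtraction from the Chebyshev--Markov--Stieltjes inequalities
\[
\sum_{i<j}\omega_i\le\mu((-\infty,\theta_j))\le\mu((-\infty,\theta_j])\le\sum_{i\le j}\omega_i,\qquad j=1,\dots,m,
\]
see \cite{Freud} or \cite[section~7]{Simon}.
\end{proof}

We will also need weights at points other than the Ritz values. Write $v_{j+1}=p_j(A)b$ with $\deg p_j=j$. For $s\in\mathR$ put
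\begin{equation}\label{eta:eq}
\eta(s)=\min\{\|h\|_\mu:\ \deg h\le m,\ h(s)=1\}=\Big(\sum_{j=0}^mp_j(s)^2\Big)^{-1/2}.
\end{equation}
Thus $\eta^2$ is the Christoffel function of $\mu$, and $\eta(s)$ is the minimal residual norm for $(A-sI)y=b$ after $m$ steps. It is positive and continuous, and the three-term recurrence evaluates it at cost $\mathcal{O}(m)$. The minimizer comes from one of the Gauss-Radau matrices
\[
\widehat T(\alpha)=\begin{bmatrix}T_m&\beta_me_m\\ \beta_me_m^H&\alpha\end{bmatrix},\qquad\alpha\in\mathR .
\]
From now on, if $\tau=\pm\infty$, we read $(\tau-t)/(\tau-s)$ as $1$ and $1/(\tau-s)$ as $0$.

\begin{lemma}\label{radau:lem}
Let $s\in[\theta_l,\theta_{l+1})$ be real. There are points $\tau_j\in[\theta_j,\theta_{j+1}]\setminus\{s\}$, $0\le j\le m$, $j\ne l$, such that
\[
u(t)=\prod_{j\ne l}\frac{\tau_j-t}{\tau_j-s}\quad\mbox{satisfies}\quad\|u\|_\mu=\eta(s).
\]
Moreover, if $s$ is an eigenvalue of $T_m$ or of $\widehat T(\alpha)$, then $\eta(s)$ is the modulus of the first component of a corresponding unit eigenvector.
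\end{lemma}
\begin{proof}
If $s=\theta_l$, take $\tau_j=\theta_j$. By Lemma~\ref{basic:lem}(ii) we have $\|u\|_\mu^2=\omega_l$, while every $h$ in \eqref{eta:eq} satisfies $\|h\|_\mu^2\ge\|h\|^2_{\mu_m}\ge\omega_l$.

Otherwise $s$ is an eigenvalue of $\widehat T(\alpha)$ precisely for $\alpha=s+\beta_m^2e_m^H(T_m-sI)^{-1}e_m$. The eigenvalues $\tau_0<\dots<\tau_m$ of this matrix strictly interlace the Ritz values, so $\tau_l=s$. For $\deg h\le m$ we have $h(A)b=V_{m+1}h(\widehat T(\alpha))e_1$. Hence $\|h\|_\mu^2=\sum_j\widehat\omega_j|h(\tau_j)|^2$, where the $\widehat\omega_j$ are the squared first components of the unit eigenvectors. Under the constraint $h(s)=1$ the minimum is $\widehat\omega_l$, and $u$ attains it.
\end{proof}

\section{Almost orthogonality of interpolation errors}\label{steps:sec}
Let $H(t)=1$ for $t>0$ and $H(t)=0$ for $t\le0$. We will glue local polynomials together by means of polynomial approximations to steps $H(t-s)$. We first describe the error for one step and then show how the errors for many steps add up.

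The first lemma is the polynomial case of the interpolation technique of Holt and Vaaler \cite{HV}, which is based on P\'olya frequency functions; see also \cite{Littmann}. We give a direct proof in probabilistic language. Throughout, $\xi_0,\xi_1,\dots$ are independent exponential random variables with mean one.

\begin{lemma}\label{step:lem}
Let $d\ge0$, let $s,\tau_1,\dots,\tau_d$ be real with $\tau_j\ne s$, and put
\[
u(t)=\prod_{j=1}^d\frac{\tau_j-t}{\tau_j-s},\qquad X=\sum_{j=1}^d\frac{\xi_j}{\tau_j-s},\qquad
g(t)=\Ex\big[e^{(t-s)X}\big(H(t-s)-H(X)\big)\big].
\]
There is a polynomial $q$ of degree less than $d$ (with $q=0$ if $d=0$) such that
\begin{equation}\label{step:eq}
H(t-s)-q(t)=u(t)g(t)\qquad\mbox{for all }t\in\mathR .
\end{equation}
Moreover, $0\le g(t)\le1$ for $t>s$ and $-1\le g(t)\le0$ for $t\le s$.
\end{lemma}
\begin{proof}
We may take $s=0$. The function $G(t,x)=e^{tx}(H(t)-H(x))$ has values in $[0,1]$ for $t>0$ and in $[-1,0]$ for $t\le0$. This gives the last assertion.

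As a function of $x$, $G$ jumps by $-1$ at $0$ and satisfies $\partial_xG=tG$ elsewhere. For $\tau\ne0$ the difference $\psi(x)=G(t,x)-G(\tau,x)$ is therefore bounded and continuous, and $\psi'=\tau\psi+(t-\tau)G(t,\cdot)$ for $x\ne0$. Integrating the derivative of $y\mapsto e^{-y}\psi(x+y/\tau)$ over $(0,\infty)$, we obtain
\[
(1-t/\tau)\,\Ex\,G(t,x+\xi_0/\tau)=G(t,x)-G(\tau,x).
\]
Let $u_j,X_j,g_j$ be formed from the first $j$ nodes. Taking $\tau=\tau_j$, $x=X_{j-1}$ and expectations gives
\[
u_j(t)g_j(t)=u_{j-1}(t)g_{j-1}(t)-g_{j-1}(\tau_j)u_{j-1}(t).
\]
Since $u_0g_0=H$, we get \eqref{step:eq} with $q=\sum_{j=1}^dg_{j-1}(\tau_j)u_{j-1}$.
\end{proof}

To bound $g(t)$ we treat $t$ as one more node. The argument uses two familiar inequalities for log-concave densities, cf.\ \cite{BC}, and we include their proof.

\begin{lemma}\label{decay:lem}
In the situation of Lemma~\ref{step:lem}, let $t\ne s$ and
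\[
M=\frac1{t-s}+\sum_{j=1}^d\frac1{\tau_j-s},\qquad
\sigma^2=\frac1{(t-s)^2}+\sum_{j=1}^d\frac1{(\tau_j-s)^2}.
\]
Then
\[
(t-s)^2g(t)^2\le\min\Big\{\frac1{\sigma^2},\ \frac2{\sigma^2+M^2}\Big\}.
\]
\end{lemma}
\begin{proof}
For $d=0$ this says $|g(t)|\le1$. Let $d\ge1$. The variable $Y=X+\xi_0/(t-s)$ has mean $M$, variance $\sigma^2$ and a continuous density $\varphi$. Conditioning on $X$ shows that $\varphi(0)=|t-s|\,|g(t)|$. We may assume $\varphi(0)>0$.

Let $F$ be the distribution function of $Y$, and put $\pi_-=F(0)$, $\pi_+=1-F(0)$. Both numbers are positive. Convolutions of log-concave functions are log-concave \cite{Prekopa}, so $\varphi$, $F$ and $1-F$ are log-concave. On the interval where $0<F<1$ define
\[
\Psi(x)=\pi_+\log\frac{\pi_+}{1-F(x)}\quad(x\ge0),\qquad
\Psi(x)=\pi_-\log\frac{F(x)}{\pi_-}\quad(x<0).
\]
Since $\varphi/(1-F)$ is nondecreasing and $\varphi/F$ is nonincreasing, we have $\Psi'\ge\varphi(0)$. Hence $\varphi(0)|x-x'|\le|\Psi(x)-\Psi(x')|$, and $\Psi(0)=0$.

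The variable $Z=\Psi(Y)$ is distributed like $\pi_+\xi_0$ with probability $\pi_+$ and like $-\pi_-\xi_0$ with probability $\pi_-$. Consequently
\[
\varphi(0)^2(\sigma^2+M^2)\le\Ex Z^2=2(\pi_+^3+\pi_-^3)\le2 .
\]
A variance is half the mean square distance between two independent copies. So we also get $\varphi(0)^2\sigma^2\le{\rm Var}\,Z=1-2\pi_+\pi_-\le1$.
\end{proof}

We now allow each step to have its own nodes, subject only to a weak interlacing with the Ritz values. A {\em cut} consists of
\begin{itemize}
\item a nonempty index interval $I=\{a,\dots,c\}\subseteq\{0,\dots,m\}$,
\item a real point $s\in[\theta_a,\theta_{c+1}]$,
\item one node $\tau_l\in[\theta_l,\theta_{l+1}]\setminus\{s\}$ for each $l\in\{0,\dots,m\}\setminus I$.
\end{itemize}
The values $\tau_0=-\infty$ and $\tau_m=+\infty$ are allowed. Note that $\tau_l<s$ for $l<a$ and $\tau_l>s$ for $l>c$. Applied to $s$ and the finite nodes, Lemma~\ref{step:lem} attaches functions $u,q,g$ to the cut.

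\begin{theorem}\label{orth:thm}
Consider finitely many cuts with pairwise disjoint index intervals $I_i=\{a_i,\dots,c_i\}$, points $s_i$ and functions $u_i,q_i,g_i$. For every real $t$ different from all $s_i$,
\begin{equation}\label{bessel:eq}
\sum_ig_i(t)^2\le32 .
\end{equation}
Consequently, for arbitrary polynomials $D_i$ and all $t\in\mathR$,
\begin{equation}\label{glue:eq}
\Big|\sum_iD_i(t)\big(H(t-s_i)-q_i(t)\big)\Big|^2\le32\sum_i|D_i(t)u_i(t)|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Away from the points $s_i$, \eqref{glue:eq} follows from \eqref{step:eq}, \eqref{bessel:eq} and the Cauchy--Schwarz inequality. At these points it follows by continuity from the left.

To prove \eqref{bessel:eq}, translate so that $t=0$. We show that the cuts with $s_i>0$ contribute at most $16$. We only use the definition of a cut, the bound $|g_i|\le1$ and Lemma~\ref{decay:lem}. These are invariant under reflection, so the same estimate holds for the cuts with $s_i<0$.

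Number the cuts with $s_i>0$ as $i=0,1,2,\dots$ in the order of their index intervals. Then $s_0\le s_1\le\cdots$. Cut $0$ contributes at most $1$. For $i\ge1$ let $M_i,\sigma_i$ be the quantities of Lemma~\ref{decay:lem}, and put
\[
R_i=s_i\sqrt{\sigma_i^2+M_i^2},\qquad L_i=a_i-a_1+1\ge i .
\]
Since $\theta_{a_1}\ge s_0>0$, the nodes of cut $i$ with indices $a_1\le l<a_i$ lie in $(0,s_i)$. Each of them, and the point $t=0$, contributes at least $s_i^{-2}$ to $\sigma_i^2$. Therefore
\begin{equation}\label{rank:eq}
R_i^2\ge s_i^2\sigma_i^2\ge L_i,\qquad g_i(0)^2\le\min\{1/i,\ 2/R_i^2\}.
\end{equation}
The bound $1/i$ alone would leave a logarithm. We remove it by showing that few of the $R_i$ can be small.

{\em Step 1: comparing two cuts.} Let $1\le i<j$. Write $s,\tau_l$ for the data of cut $i$ and $s',\tau_l'$ for those of cut $j$. If $j\ge i+2$, then $s\le\tau_l'<s'$ for any $l\in I_{i+1}$, and $R_j\ge s'/(s'-\tau'_l)$. This gives
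\begin{equation}\label{sep:eq}
s_i\le(1-1/R_j)s_j\le e^{-1/R_j}s_j\qquad(j\ge i+2).
\end{equation}
We claim that for all $1\le i<j$, with $\nu=c_j-a_i+1$,
\begin{equation}\label{pair:eq}
L_i\Big(\frac1s-\frac1{s'}\Big)\le\sqrt{\nu+1}\,\Big(\frac{R_i}s+\frac{R_j}{s'}\Big).
\end{equation}
To see this, we group the terms of
\[
M_j-M_i=\Big(\frac1s-\frac1{s'}\Big)+\sum_{l\notin I_j}\frac1{\tau_l'-s'}-\sum_{l\notin I_i}\frac1{\tau_l-s}.
\]
For $1\le l<a_i$ we pair $\tau'_{l-1}$ with $\tau_l$. Since $\tau_{l-1}'\le\tau_l<s\le s'$,
\[
\frac1{\tau'_{l-1}-s'}-\frac1{\tau_l-s}\ \ge\ \frac{s'-s}{(s-\tau_l)(s'-\tau_l)}\ \ge\ 0 .
\]
For the $L_i-1$ indices $a_1\le l<a_i$ we have $\tau_l>0$, so that the middle expression is at least $1/s-1/s'$. For $c_j<l<m$ we pair $\tau_l'$ with $\tau_{l+1}$. Such a pair contributes a nonnegative amount, because $s\le s'<\tau_l'\le\tau_{l+1}$. The term with $\tau_0$, and the term with $\tau'_m$ if it is present, are nonnegative as well.

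What remains are the terms of $M_j$ with $a_i-1\le l<a_j$ and those of $M_i$ with $c_i<l\le\min\{c_j+1,m\}$. Each group has at most $\nu$ terms, so their sums are at most $\sqrt\nu\,\sigma_j$ and $\sqrt\nu\,\sigma_i$ in modulus. We conclude that
\[
L_i\Big(\frac1s-\frac1{s'}\Big)\le\big(|M_i|+\sqrt\nu\,\sigma_i\big)+\big(|M_j|+\sqrt\nu\,\sigma_j\big),
\]
and the Cauchy--Schwarz inequality gives \eqref{pair:eq}.

{\em Step 2: counting.} Fix $R\ge1$, and let $i_1<\dots<i_N$ be the indices $i\ge1$ with $R_i\le R$. We claim that
\begin{equation}\label{count:eq}
N\le8R^{3/2}.
\end{equation}
Put $\ell_k=L_{i_k}$. By \eqref{rank:eq} we have $k\le\ell_k\le R^2$. Thus $N\le R^2$, which proves \eqref{count:eq} for $R\le64$.

Let $R>64$ and $r=2\lceil R\rceil+1$, so that $128<r\le2.05R$. Suppose that $k+r\le N$, and take $i=i_k$, $j=i_{k+r-1}$. Using \eqref{sep:eq} $\lceil R\rceil$ times gives $s'\ge es$, hence $(s'-s)/(s'+s)>0.46$. Since $c_j<a_{i_{k+r}}$, we also have $\nu\le\ell_{k+r}-\ell_k$. Now \eqref{pair:eq} yields
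\[
\ell_{k+r}-\ell_k+1\ge(0.46\,\ell_k/R)^2 .
\]
As $\ell_{k+r}-\ell_k\ge r>128$, it follows that $\ell_{k+r}\ge\ell_k+\ell_k^2/(5R^2)$. Therefore
\begin{equation}\label{telescope:eq}
\frac1{\ell_k}-\frac1{\ell_{k+r}}\ge\frac1{5R^2+\ell_k}\ge\frac1{6R^2}.
\end{equation}
Let $k_0=\lceil4R^{3/2}\rceil$. If $N<k_0$ we are done. Otherwise put $J=\lfloor(N-k_0)/r\rfloor$ and sum \eqref{telescope:eq} over $k=k_0,k_0+r,\dots,k_0+(J-1)r$. This gives $J/(6R^2)\le1/k_0$, so $J\le1.5\sqrt R$, and
\[
N\le k_0-1+r(J+1)\le4R^{3/2}+2.05R\,(1.5\sqrt R+1)\le8R^{3/2}.
\]

{\em Step 3: summing.} By \eqref{count:eq}, the $k$-th smallest of the numbers $R_i^2$ is at least $k^{4/3}/16$. In \eqref{rank:eq} we use the bound $1/i$ for the $2^{15}$ cuts with smallest $R_i$ (for all cuts, if there are fewer), and the bound $2/R_i^2$ for the others. Including cut $0$, the total is at most
\[
1+\sum_{k\le2^{15}}\frac1k+\sum_{k>2^{15}}\frac{32}{k^{4/3}}\ \le\ 1+(1+15\log2)+3\ <\ 16 .
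\]
\end{proof}

The right hand side of \eqref{glue:eq} is a polynomial in $t$. If $\deg(D_iu_i)\le m$ for all $i$, its integral with respect to the unknown measure $\mu$ is determined by the Lanczos data. This is what turns \eqref{glue:eq} into error bounds.

\section{Local error bounds}\label{bounds:sec}
Partition $\{1,\dots,m\}$ into consecutive nonempty {\em blocks} $I_i=\{a_i,\dots,c_i\}$, $i=1,\dots,K$, of arbitrary sizes. With $a_0=0$ and $c_{K+1}=m+1$, define the {\em windows} and their weights by
\[
W_i=[\theta_{a_i},\theta_{c_{i+1}}]\cap\mathR,\qquad w_i=\sum_{\theta_j\in W_i}\omega_j,\qquad i=0,\dots,K .
\]
The windows cover the real line. The Ritz values of block $i$ lie in $W_{i-1}$ and $W_i$ and in no other window. Our main result is the following.

\begin{theorem}\label{main:thm}
Let $A$ be hermitian, $\|b\|=1$, and let $f$ be any complex valued function defined on $\Lambda$. Let $P_0,\dots,P_K$ be polynomials of degree less than $m$ with
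\begin{equation}\label{degree:eq}
\deg(P_i-P_{i-1})<|I_i|,\qquad i=1,\dots,K,
\end{equation}
and suppose that $|f-P_i|\le\varepsilon_i$ on $W_i\cap\Lambda$ for $i=0,\dots,K$. Then
\[
\|f(A)b-x_m\|\le10\,\Big(\sum_{i=0}^Kw_i\varepsilon_i^2\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Put $\Omega_i=\sum_{j\in I_i}\omega_j$ and
\[
B^2=\sum_{i=0}^Kw_i\varepsilon_i^2=\sum_{i=1}^K\Omega_i(\varepsilon_{i-1}^2+\varepsilon_i^2).
\]
For each block we form the cut with index interval $I_i$ and nodes $\tau_l=\theta_l$, $l\notin I_i$. For $s_i$ we take a Ritz value of the block at which $\prod_{1\le l\le m,\,l\notin I_i}|\theta_l-t|$ is largest. Then $u_i$ has degree $m-|I_i|$ and no zero in $[\theta_{a_i},\theta_{c_i}]$, and
\begin{equation}\label{ublock:eq}
0<u_i(\theta_j)\le1\quad(j\in I_i),\qquad u_i(\theta_j)=0\quad(1\le j\le m,\ j\notin I_i).
\end{equation}
With $D_i=P_i-P_{i-1}$ define
\[
S(t)=P_0(t)+\sum_{i=1}^KD_i(t)H(t-s_i),\qquad p(t)=P_0(t)+\sum_{i=1}^KD_i(t)q_i(t).
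\]
By \eqref{degree:eq}, the polynomials $p$ and $D_iu_i$ have degree less than $m$. Lemma~\ref{basic:lem}(i) gives
\begin{equation}\label{three:eq}
\|f(A)b-x_m\|\le\|f-S\|_\mu+\|S-p\|_\mu+\|f-p\|_{\mu_m},
\end{equation}
and we estimate the three terms in turn.

With $s_0=-\infty$ and $s_{K+1}=+\infty$, the function $S$ equals $P_i$ on $(s_i,s_{i+1}]\cap\mathR\subseteq W_i$. By Lemma~\ref{basic:lem}(iii) we have $\mu(W_i)\le w_i$. Hence $\|f-S\|_\mu\le B$.

At the Ritz values of block $i$ we have $|D_i|\le\varepsilon_{i-1}+\varepsilon_i$. Integrating \eqref{glue:eq} and using Lemma~\ref{basic:lem}(ii) and \eqref{ublock:eq}, we get
\[
\|S-p\|_\mu^2\le32\sum_{i=1}^K\|D_iu_i\|_{\mu_m}^2\le32\sum_{i=1}^K\Omega_i(\varepsilon_{i-1}+\varepsilon_i)^2\le64B^2 .
\]

Finally, let $j\in I_i$. By \eqref{step:eq} and \eqref{ublock:eq} we have $q_{i'}(\theta_j)=1$ for $i'<i$ and $q_{i'}(\theta_j)=0$ for $i'>i$. The bounds on $g_i$ in Lemma~\ref{step:lem} show in the same way that $q_i(\theta_j)\in[0,1]$. So $p(\theta_j)$ is a convex combination of $P_{i-1}(\theta_j)$ and $P_i(\theta_j)$. It follows that $|f(\theta_j)-p(\theta_j)|\le\max\{\varepsilon_{i-1},\varepsilon_i\}$, and thus $\|f-p\|_{\mu_m}\le B$.

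The right hand side of \eqref{three:eq} is therefore at most $B+8B+B$.
\end{proof}

If all blocks have at least $k$ elements, then \eqref{degree:eq} holds for any polynomials $P_i$ of degree less than $k$. They can then be chosen independently of each other, with no matching conditions. For blocks of size one and real $f$, we take for $P_l$ the midpoint of the range of $f$ on $[\theta_l,\theta_{l+1}]\cap\Lambda$. Then $\varepsilon_l=\osc_l(f)/2$ is admissible, which proves \eqref{vector:eq}.

To use the theorem a posteriori, one computes the $\theta_j$ and $\omega_j$ from $T_m$ and bounds $|f-P_i|$ on $W_i\cap\Sigma$, where $\Sigma$ is any set known to contain $\Lambda$. For bounded $f$ one may take $\Sigma=\mathR$, with constants $P_0$ and $P_K$. No further Lanczos steps and no vectors of length $n$ are needed. The partition does not influence $x_m$, so the bound can be minimized over several partitions.

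Theorem~\ref{main:thm} does not involve $\beta_m$, so its weights do not reflect whether a Ritz value has converged. The next bound uses the function $\eta$ from \eqref{eta:eq}, which does.

\begin{theorem}\label{variation:thm}
Let $A$ be hermitian, $\|b\|=1$, and let $f:\mathR\to\mathC$ be left-continuous and of locally bounded variation. Then
\[
\|f(A)b-x_m\|\le12\,\bigg(\sum_{l=0}^m\Big(\int_{[\theta_l,\theta_{l+1})}\eta(s)\,|df(s)|\Big)^2\bigg)^{1/2}.
\]
The integrals may be restricted to any compact interval $[\lambda_-,\lambda_+]\supseteq\spec(A)$.
\end{theorem}
\begin{proof}
First consider a step function $S(t)=C+\sum_lD_lH(t-s_l)$ with constants $C,D_l$ and with at most one point $s_l$ in each interval $[\theta_l,\theta_{l+1})$. Lemma~\ref{radau:lem} provides cuts with index intervals $\{l\}$ and $\|u_l\|_\mu=\eta(s_l)$. Here $\deg u_l\le m$, so $p=C+\sum_lD_lq_l$ has degree less than $m$. We integrate \eqref{glue:eq} with respect to $\mu$ and $\mu_m$, and we use Lemma~\ref{basic:lem}(i) and (ii) to obtain
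\begin{equation}\label{stepbound:eq}
\|S(A)b-V_mS(T_m)e_1\|\le2\sqrt{32}\,\Big(\sum_l|D_l|^2\eta(s_l)^2\Big)^{1/2}.
\end{equation}

Now restrict the measure $df$ to $[\lambda_-,\lambda_+]$, an interval which contains $\Lambda$. Write $df=\zeta\,|df|$ with $|\zeta|=1$, and let $\kappa_l$ be the $l$-th integral in the theorem for the restricted measure. For each $l$ with $\kappa_l>0$ choose $s_l\in[\theta_l,\theta_{l+1})$ at random with distribution $\eta\,|df|/\kappa_l$, and put $D_l=\kappa_l\zeta(s_l)/\eta(s_l)$. With $C=f(\lambda_-)$, the resulting random step function satisfies
\[
\Ex\,S(t)=f(\lambda_-)+\int H(t-s)\,df(s)=f(t)\qquad\mbox{for }t\in\Lambda .
\]
By linearity, the Lanczos error for $f$ is the expectation of the Lanczos error for $S$. For every outcome, \eqref{stepbound:eq} bounds the norm of the latter by $2\sqrt{32}\,(\sum_l\kappa_l^2)^{1/2}$. Since $2\sqrt{32}<12$, the proof is complete.
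\end{proof}

We turn to the question of sharpness. Call a hermitian matrix $A'$ {\em compatible} if $A'V_m=AV_m$. A method which knows only the first $m$ Lanczos steps cannot distinguish $A'$ from $A$. Any error bound it guarantees must therefore hold for all compatible matrices.

\begin{theorem}\label{lower:thm}
Let $s_1<\dots<s_N$ be the eigenvalues of $T_m$, or those of $\widehat T(\alpha_*)$ for some $\alpha_*\in\mathR$. Let $f$ be constant on each component of $\mathR\setminus\{s_1,\dots,s_N\}$, with jumps $d_j=f(s_j+)-f(s_j-)$. Then for every $x\in\mathC^n$,
\[
\sup_{A'\ {\rm compatible}}\|f(A')b-x\|\ge\frac12\Big(\sum_{j=1}^N\eta(s_j)^2|d_j|^2\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
The matrices $A(\alpha)=V_{m+1}\widehat T(\alpha)V_{m+1}^H$ are compatible, and $f(A(\alpha))b=V_{m+1}f(\widehat T(\alpha))e_1$. The eigenvalues of $\widehat T(\alpha)$ are simple. They increase strictly with $\alpha$, because the last components of the eigenvectors are nonzero.

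Suppose that the $s_j$ are the eigenvalues of $\widehat T(\alpha_*)$, with unit eigenvectors $z_j$. Then the two one-sided limits of $f(\widehat T(\alpha))e_1$ at $\alpha_*$ are
\begin{equation}\label{limits:eq}
\sum_jf(s_j\pm)\,z_jz_j^He_1 .
\end{equation}
Suppose instead that the $s_j$ are the Ritz values. As $\alpha\to+\infty$, $m$ eigenvalues of $\widehat T(\alpha)$ tend to the Ritz values from below, and as $\alpha\to-\infty$, $m$ eigenvalues tend to them from above. The eigenprojector of the remaining eigenvalue tends to $e_{m+1}e_{m+1}^H$, and $f$ is bounded. So the two limits are again given by \eqref{limits:eq}, where now $z_j$ is a unit eigenvector of $T_m$ with a zero appended.

By Lemma~\ref{radau:lem}, the two vectors in \eqref{limits:eq} have distance $(\sum_j\eta(s_j)^2|d_j|^2)^{1/2}$ in both cases. The triangle inequality gives the assertion.
\end{proof}

\begin{corollary}\label{sharp:cor}
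Consider any method which knows only the first $m$ Lanczos steps, and its worst error over all compatible matrices.
\begin{itemize}
\item[(i)] For the left-continuous functions in Theorem~\ref{lower:thm}, this error is at least $1/24$ times the bound of Theorem~\ref{variation:thm}.
\item[(ii)] Let a partition and numbers $\varepsilon_i\ge0$ be given. Assume that all blocks have size one, or that $\varepsilon_{i-1}/2\le\varepsilon_i\le2\varepsilon_{i-1}$ for all $i$. Then there is a function $f$ with $|f|\le\varepsilon_i$ on $W_i$ for which this error is at least $1/23$ times the bound of Theorem~\ref{main:thm}.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) holds because each $[\theta_l,\theta_{l+1})$ contains at most one $s_j$.

For (ii), let $f$ vanish at the Ritz values and be constant, with alternating signs, on the intervals $(\theta_l,\theta_{l+1})$. On each such interval let $|f|$ be the smallest $\varepsilon_i$ among the windows containing it. Let $B$ and $\Omega_i$ be as in the proof of Theorem~\ref{main:thm}. For blocks of size one we have $|d_j|=\varepsilon_{j-1}+\varepsilon_j$, and Theorem~\ref{lower:thm} gives the lower bound $B/2$. In general $|d_j|\ge2\min\{\varepsilon_{i-1},\varepsilon_i\}$ for $j\in I_i$. Under the second assumption this gives the lower bound
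\[
\Big(\sum_i\Omega_i\min\{\varepsilon_{i-1},\varepsilon_i\}^2\Big)^{1/2}\ge B/\sqrt5,
\]
and $10\sqrt5<23$.
\end{proof}

\section{Comparison with existing bounds}\label{comparison:sec}
For positive definite $A$ and functions with a suitable sign structure, much is known. The quadrature based bounds of \cite{FKLR} were extended to Stieltjes functions by Frommer and Schweitzer \cite{FS}. For the sign function, computed via the Lanczos process for $A^2$, van den Eshof et al.\ \cite{vdE} bound the error by a CG residual. Near optimality within the Krylov subspace was studied by Amsel et al.\ \cite{Amsel} and by Schweitzer \cite{Schweitzer}. Chen and Persson \cite{CP} found its best constant, in terms of the condition number, for Stieltjes functions. Chen, Greenbaum, Musco and Musco \cite{CGMM} allow indefinite matrices and piecewise analytic functions, and they bound the error by a contour integral times the error for a shifted linear system.

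All these results use a rational form or an integral representation of $f$. Where they apply and convergence is geometric, we expect them to be the better stopping criteria. Theorem~\ref{main:thm} has a different scope. It needs no such representation, and it applies to functions whose smoothness is finite or varies over the spectrum. The result it localizes is \eqref{classical:eq}, or rather its variant with the maximum taken over $\Lambda$, see \cite[section~1.1]{CGMM}. One could also obtain a computable bound for general $f$ by applying Lemma~\ref{basic:lem}(iii) to $|f-q|^2$, with $q$ the interpolating polynomial. That bound, however, contains the global interpolant, and so it does not relate the error to local properties of $f$.

For quadratic forms and spectral distributions, the Chebyshev--Markov--Stieltjes inequalities are an established tool; see Chen, Trogdon and Ubaru \cite{CTU} for their use with the Lanczos process. Superposing polynomial approximations of steps is the classical route to one-sided $L^1$ approximation \cite{Freud}. In $L^1$ the triangle inequality is adequate, but in $L^2$ it is not. For a Lipschitz function, with gaps and weights of order $1/m$, adding the norms of the individual step errors gives only $\mathcal{O}(m^{-1/2})$, whereas \eqref{vector:eq} gives $\mathcal{O}(m^{-1})$. Theorem~\ref{orth:thm} supplies this gain, and it is the new ingredient of our proofs. Lemmas~\ref{step:lem} and \ref{decay:lem} rest on the known ideas credited there.

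Finally, mean error estimates for interpolation in terms of averaged local smoothness are familiar for regular systems of nodes, see Sendov and Popov \cite{SP}. There is also a large literature on interpolation at zeros of orthogonal polynomials for special classes of weights, see the survey \cite{Lubinsky}. The estimates of this kind that we know depend on regularity of the weight or of the nodes, which the spectral measure of a matrix need not have. We are not aware of an earlier estimate in which one constant serves all measures and all local degrees.

\section{Examples}\label{examples:sec}
In this section all blocks have at least $k$ elements. Let $U$ be a compact interval of length $h$ containing $W_i\cap\Lambda$. If $f\in C^k(U)$, interpolation at Chebyshev points shows that we may take
\begin{equation}\label{cheb:eq}
\varepsilon_i=\frac{2(h/4)^k}{k!}\max_U|f^{(k)}| .
\end{equation}
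The choice $P_i=0$, $\varepsilon_i=\sup_{W_i}|f|$ is always available as well.

Our first example is the oscillatory exponential $f(t)=e^{{\rm i}\tau t}$ with real $\tau$. Call a window {\em coarse} if it is unbounded or if its length $h$ satisfies $|\tau|h>k$. On coarse windows we take $\varepsilon_i=1$. On the others, \eqref{cheb:eq} and $k!\ge2(k/e)^k$ allow $\varepsilon_i=(e/4)^k$. Since $\sum_iw_i=2$, we obtain
\[
\|e^{{\rm i}\tau A}b-x_m\|\le10\,\Big(2(e/4)^{2k}+\sum_{W_i\ {\rm coarse}}w_i\Big)^{1/2}.
\]
This is a sampling criterion in which $\|A\|$ does not appear. Up to a term which is exponentially small in $k$, the squared error is bounded by a fixed multiple of the weight of those windows in which the Ritz values are too sparse to resolve the oscillation.

As a second example, let $f(t)=\sum_j\gamma_j/(t-z_j)$ with arbitrary complex coefficients and with poles outside $U$. Let $C$ be the Chebyshev polynomial of degree $k$ for $U$, normalized to $\max_U|C|=1$. The function $(1-C(t)/C(z))/(t-z)$ is a polynomial in $t$ of degree less than $k$. Theorem~\ref{main:thm} therefore holds with
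\[
\varepsilon_i=\sum_j\frac{|\gamma_j|}{|C(z_j)|\,{\rm dist}(z_j,U)} .
\]
This covers complex poles and indefinite matrices, for which the method of \cite{FKLR} provides estimates but no guaranteed bounds.

The last example shows the gain over \eqref{classical:eq} in a case where the Ritz values are known. Let $A$ be diagonal with the zeros of the Chebyshev polynomial of degree $n$ as its entries, and let all entries of $b$ be equal. For $m<n$ the Ritz values are the zeros of the Chebyshev polynomial of degree $m$, and $\omega_j=1/m$. Take $f(t)=|t|^\gamma$ with $\gamma>0$, fix $k>\gamma+1/2$, and use blocks with $k$ to $2k-1$ elements. Within $[-1,1]$ all windows have length and weight $\mathcal{O}(1/m)$. On a bounded number of windows near $0$ we have $|f|=\mathcal{O}(m^{-\gamma})$. On the $j$-th window beyond these, \eqref{cheb:eq} gives a local error $\mathcal{O}(m^{-\gamma}j^{\gamma-k})$. Hence
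\[
\|f(A)b-x_m\|=\mathcal{O}(m^{-\gamma-1/2}),
\]
uniformly in $n$. By Bernstein's theorem on the approximation of $|t|^\gamma$, the bound \eqref{classical:eq} is only of order $m^{-\gamma}$ unless $\gamma$ is an even integer.

\section{Conclusions}
We have shown that the 2-norm of the Lanczos error obeys a locality principle, like the error of Gauss quadrature. For every hermitian matrix and every function it is bounded, with an absolute constant, by a weighted $\ell^2$-sum of local polynomial approximation errors on the mesh of Ritz values. The reason is that the interpolation errors of steps at different places add up in squares, however irregular the mesh is.

The bounds are optimal up to absolute factors in the worst case sense of Corollary~\ref{sharp:cor}. For an individual smooth function, or when more is known about the spectrum, they can be pessimistic, and we did not optimize the constants $10$ and $12$. Since no sign conditions occur, both theorems also apply to the shift-and-invert Lanczos method with a real shift $\tau\notin\spec(A)$, on passing to the matrix $(\tau I-A)^{-1}$ and the transformed function. We have not addressed finite precision arithmetic.

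\end{document}
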